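\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\lev}{\mathrm{lev}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\dig}{\mathrm{dig}}
\newcommand{\Mon}{\mathit{Mon}}
\newcommand{\gA}{\mathfrak{A}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\Bad}{\mathit{Bad}}
\newcommand{\Trans}{\mathit{Trans}}

\begin{document}

\title{Tree-Automatic Countermodels for Word Equations and Parameterized Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The finite countermodel method proves safety of a parameterized system by finding a finite model of a first-order formula in which configurations are words and concatenation is an associative operation. Lisitsa suggested using infinite models instead. For models presented by word automata, associativity forces polynomial growth, so they cannot keep all words over two letters apart. We show that automata on finite trees overcome this obstacle. Every finitely generated free monoid embeds in a tree-automatic monoid. Moreover, for each $K$ and each finite family of regular languages, the monoid can be chosen so that a system of word equations with at most $K$ concatenations, and with constraints from the family, is solvable in it exactly when it is solvable in words. It follows that tree-automatic countermodels verify every Horn specification over words that has a regular inductive invariant, even if arbitrary word equations occur as premises of its rules. They also verify an instance of regular model checking whose encoding has no word-automatic countermodel. Equations cannot in general be allowed as conclusions: we give three true Horn sentences about words that no tree-automatic monoid satisfies together.
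\end{abstract}

\section{Introduction}

Safety of parameterized systems is undecidable, so a verification method is judged by the range of safe systems for which it finds a certificate. In the method studied by Lisitsa \cite{L10}, the certificate is a first-order model. A configuration is written as a product of constants under an associative operation $\ast$. A formula $\Phi$ describes the initial configurations and the transitions, and a formula $\Psi$ says that a bad configuration is reachable. Any model of $\Phi\land\neg\Psi$, called a \emph{countermodel}, proves safety. The finite countermodel method (FCM) searches for a finite one. For the encodings of \cite{L10} it succeeds whenever there is a regular inductive invariant.

That paper closes with the claim that regular invariants should suffice for the method in general, and with the suggestion that \emph{infinite} models might take it further. The natural infinite models to try are automatic structures \cite{BG04}. Like finite models, they can be enumerated and first-order sentences can be checked in them. The difficulty is associativity. The free monoid on two letters has an undecidable theory \cite{Q46}, so it is not automatic in any sense. It is not even a submonoid of a word-automatic monoid, since finitely generated submonoids of those have polynomial growth \cite{KNRS07,CORT09}. As a result, no word-automatic monoid satisfies
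\[
\forall x\,y\,z\;\; x\ast a\ast y\neq x\ast b\ast z .
\]

We show that the situation is quite different for automata on finite \emph{trees}. Our main result (Theorem~\ref{th:main}) constructs, for a bound $K$ and finitely many regular languages, a tree-automatic monoid $M$ that contains the free monoid. Any $K$ products in $M$ can be mapped back to concatenations of words, preserving letters and membership in the given languages. Hence \emph{every unsatisfiable system of word equations with regular constraints is refuted by a tree-automatic monoid}. The decidability of such systems \cite{Mak77,Sch90} follows at once. The construction builds on Je\.z's recompression \cite{J16}: an element of $M$ holds the outcomes of all compression strategies, one on each branch of a tree.

Section~\ref{sec:spec} defines the verification problem. Section~\ref{sec:case} illustrates infinite countermodels on the protocol that was left unverified in \cite{L10}. Section~\ref{sec:monoid} proves the main result. In Section~\ref{sec:comp} we deduce that tree-automatic countermodels are complete relative to regular invariants for Horn specifications with word equations as premises. We show there that finite and word-automatic countermodels are not, and that equations cannot in general be allowed as conclusions. Section~\ref{sec:rmc} shows that trees add power already for the encoding of regular model checking in \cite{L10}. Related work is discussed in Section~\ref{sec:rel}, and Section~\ref{sec:con} concludes.

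\subsection{Preliminaries}

A \emph{tree} over finite sets $\Gamma$ of directions and $\Lambda$ of labels is a map from a finite, possibly empty, prefix-closed subset of $\Gamma^\ast$ to $\Lambda$. The other nodes of $\Gamma^\ast$ are \emph{blank}. We write $t|_v$ for the possibly empty subtree of $t$ at $v$. A relation on trees is \emph{regular} if a finite tree automaton accepts exactly the superpositions of its tuples.

A structure is \emph{tree-automatic} if it is isomorphic to one whose domain, relations and function graphs are regular. It is \emph{word-automatic} if one direction suffices. Two directions always suffice, and allowing several trees for one element gives no further structures \cite{CL07}. We use the following standard facts \cite{BG04}. Finite structures and structures definable in Presburger arithmetic are word-automatic. Tree-automatic structures are closed under finite direct products. Their first-order definable relations are effectively regular, so their theories are decidable.

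One can therefore enumerate all presentations and test a given sentence in each. We call this search the \emph{tree-automatic countermodel method} (TCM). We also need one known bound.

\begin{lemma}[\cite{KNRS07}]\label{lem:growth}
In a word-automatic semigroup, the products of $n$ factors from a fixed finite set take at most polynomially many values.
\end{lemma}

Indeed, a product is longer than the longer of its two factors by at most a constant, so balanced bracketing gives representations of length $O(\log n)$.

\section{Specifications over words}\label{sec:spec}

Fix a finite alphabet $A$. Terms are built by $\ast$ from variables, the letters of $A$ and a constant $e$. Let $\Mon$ state that $\ast$ is associative with unit $e$. A \emph{specification} consists of finitely many universally closed \emph{rules}
\[
\alpha_1\land\dots\land\alpha_k\rightarrow P(t_1,\dots,t_m)
\]
and a sentence $\Psi$. Here $P$ is a predicate symbol. Each premise $\alpha_i$ is a predicate atom, an equation between terms, or a \emph{regular constraint} $U(t)$, where $U\subseteq A^\ast$ is given by a finite automaton. The sentence $\Psi$ is built from such atoms by $\land$, $\lor$ and $\exists$. The encoding of linear arrays in \cite{L10} has this form, with equations such as $x=z\ast q\ast w$ among its premises.

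\medskip
{\it \underline{Given:} A specification.

\underline{Question:} Is it \emph{safe}, that is, is $\Psi$ false in the least interpretation of the predicates over $A^\ast$ that satisfies the rules?}
\medskip

A \emph{regular invariant} is an interpretation over $A^\ast$ that satisfies the rules and $\neg\Psi$, and in which every predicate is a finite union of products of regular languages.

Let $\Phi$ consist of $\Mon$, the rules, and the following \emph{automaton clauses} for each constraint $U$: $U_q(e)$ for initial states $q$; $U_q(x)\rightarrow U_{q'}(x\ast a)$ for transitions $(q,a,q')$; and $U_q(x)\rightarrow U(x)$ for final states $q$.

\begin{proposition}[adequacy of encoding]\label{prop:adeq}
A specification is safe if and only if $\Phi\land\neg\Psi$ has a model.
\end{proposition}

\noindent{\bf Proof.} If it is safe, the least interpretation gives a model. Conversely, evaluation of words in a model of $\Phi$ is a monoid morphism. It preserves equations and regular constraints. By induction on derivations it preserves the facts of the least interpretation. Hence it preserves $\Psi$. $\Box$

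\section{Case study}\label{sec:case}

\subsection{The protocol and its encoding}

Section 5.5 of \cite{L10} takes from \cite{FP01} a model of Peterson's mutual exclusion algorithm by rewriting over $\{0,1\}$. FCM verified it only after the third rewrite rule had been deleted. Encoded as described there, the full system has the rules $R(e)$ and $R(x)\rightarrow R(0x1)$, and the following four. We omit $\ast$, and $U^0,U^1$ are the constraints $0^\ast,1^\ast$.
\begin{enumerate}
\item $R(x01y)\land U^0(x)\rightarrow R(x10y)$
\item $R(x101y)\land U^1(y)\rightarrow R(x110y)$
\item $R(x001y)\rightarrow R(x010y)$
\item $R(x0)\rightarrow R(0x)$
\end{enumerate}
The sentence $\Psi$ is $\exists x\,R(x00)$.

\subsection{Verification}

\begin{proposition}
This specification has no finite countermodel, but it has a word-automatic one.
\end{proposition}

\noindent{\bf Proof.} In a finite model of $\Phi$ we have $0^n=0^{n+p}$ for some $n$ and some $p\ge2$, so $R(0^{n+p}1^n)$ holds. Rule 3 rewrites $0^k1$ to $010^{k-1}$. It therefore yields $R((01)^n0^p)$, and $\Psi$ holds.

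For a word $w$, let $t(w)$ be its number of zeros minus its number of ones. Let $m(w)$ be the maximum of $t$ over the suffixes of $w$. Then $w\mapsto(t(w),m(w))$ is a morphism onto the Presburger-definable monoid
\[
\{(t,m)\in\mathbb{Z}\times\Nat\mid t\le m\},\qquad (t,m)(t',m')=(t+t',\max(m+t',m')).
\]
Interpret $R$ by $t=0\land m\le1$. Interpret $U^0$ by $t\ge0$ and $U^1$ by $m=0$; this satisfies the clauses of their one-state automata. The two initial rules and $\neg\Psi$ clearly hold.

Rules 1--3 change the value of $t$ on just one suffix, which becomes $0y$. So we need $t(y)\le0$. In rule 1, $t(y)=-t(x)\le0$. In rule 2, $t(y)\le m(y)=0$. In rule 3, $t(y)+1=t(001y)\le1$. In rule 4, $t(0x)=0$, and every suffix $s$ of $x$ has $t(s)=t(s0)-1\le0$. $\Box$

\medskip
Here it was enough to count letters. By Lemma~\ref{lem:growth}, a word-automatic model retains only $O(\log n)$ bits about a word of length $n$. We now build models that retain the whole word.

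\section{Tree-automatic extensions of the free monoid}\label{sec:monoid}

\begin{theorem}[lifting]\label{th:main}
Let $h:A^\ast\to F$ be a morphism onto a finite monoid, and let $K\ge4$. One can effectively construct a tree-automatic monoid $M$, an injective morphism $\iota:A^\ast\to M$, and a morphism $\mu:M\to F$ with regular fibres and $\mu\iota=h$, with the following property. For any $K$ pairs $(t_i,t_i')$ of elements of $M$ there is a map $\pi:M\to A^\ast$ such that
\begin{itemize}
\item $\pi(t_it_i')=\pi(t_i)\pi(t_i')$ for $i=1,\dots,K$;
\item $\pi(1)=\epsilon$, and $\pi(\iota(a))=a$ for all $a\in A$;
\item $h(\pi(t))=\mu(t)$ for all $t\in M$.
\end{itemize}
\end{theorem}

We first define a monoid $M_\beta$ of compressed words for each branch $\beta$ of an infinite tree. The branch prescribes the names given to compressed factors, and different factors may receive the same name. We then show that one finite automaton multiplies in all the $M_\beta$, which lets us assemble them into $M$. Finally, for any $K$ products we find a branch on which the factors that they compress all receive different symbols.

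\subsection{The monoid of a branch}

Put $N=\max(122K,|A|)$. The set of \emph{colours} is $B=\{1,\dots,N\}\times F$. It is ordered lexicographically, using any linear order on $F$. The first component of a colour is its \emph{name}. A \emph{symbol} is a colour together with a \emph{level} in $\Nat$. Let $S$ be the set of symbols, and let $\mu:S^\ast\to F$ be the morphism that reads off the $F$-components. We identify the letters $a\in A$ with distinct symbols of level $0$ such that $\mu(a)=h(a)$.

A \emph{block} is a nonempty word $p\in S^\ast$ whose symbols have a common level $\lev(p)$ and weakly increasing colours. It is determined by its level and its vector of multiplicities $\langle p\rangle\in\Nat^B$. For $d\ge\lev(p)$ put, coordinatewise,
\[
p^{(d)}=\bigl\lfloor\langle p\rangle/2^{\,d-\lev(p)}\bigr\rfloor,\qquad \dig_d(p)=p^{(d)}\bmod2,
\]
and let $\tp(p)$ be the least $d$ with $p^{(d)}=0$. Thus the binary digits of $\langle p\rangle$ occupy the levels from $\lev(p)$ to $\tp(p)-1$. We have $\tp(p)>\lev(p)$, and extending a block does not lower its top. Write $q\prec p$ if $\tp(q)\le\lev(p)$.

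The set $\Gamma$ of directions consists of all maps
\[
\chi:\{0,\dots,N\}\times\{0,1\}^B\to\{1,\dots,N\}.
\]
Fix a branch $\beta=\chi_0\chi_1\cdots\in\Gamma^\omega$. The \emph{running names} of a block $p$ are
\[
i_{\lev(p)}=0,\qquad i_{d+1}=\chi_d(i_d,\dig_d(p))\quad\text{for }\lev(p)\le d<\tp(p).
\]
Let $[p]$ be the symbol of level $\tp(p)$ and colour $(i_{\tp(p)},\mu(p))$.

Every word in $S^\ast$ splits uniquely into maximal blocks. A maximal block $p$ is \emph{reducible} if it has a neighbouring maximal block on each side, and both neighbours have top greater than $\lev(p)$. \emph{Contracting} a reducible block $p$ replaces it by $[p]$. This preserves $\mu$.

\begin{lemma}\label{lem:conf}
Contraction is compatible with concatenation, confluent and terminating.
\end{lemma}

\noindent{\bf Proof.} Let $p$ be reducible in $w$. Passing to $uwv$ can only extend the neighbours of $p$, so $p$ stays reducible.

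Now contract another reducible block of $w$, and consider a neighbour $q$ of $p$. If $q$ is the contracted block, then $[q]$ has level $\tp(q)>\lev(p)$. It does not join $p$, and the maximal block containing it has top greater than $\lev(p)$. Otherwise $q$ can only be extended, at its far end. So $p$ stays reducible, and any two contractions commute. This gives confluence.

Contraction never increases length. An infinite sequence would thus eventually do nothing but raise single symbols by one level. Take the leftmost position that is raised infinitely often. The prefix to its left is eventually fixed. This bounds the top of its left neighbour, and hence the levels from which it can be raised, a contradiction. $\Box$

\medskip
The irreducible words therefore form a monoid $M_\beta$, in which the product of $x$ and $y$ is the normal form of $xy$. The map $\mu$ is a morphism on $M_\beta$. The underlying set of $M_\beta$ does not depend on $\beta$.

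\subsection{Codes}

Call a maximal block $p$ of an irreducible word \emph{rising} if it is the first block or its left neighbour $q$ satisfies $q\prec p$. Call it \emph{falling} otherwise. By irreducibility, a falling block $p$ is the last block or has a right neighbour $q\prec p$. So a falling block is never followed by a rising one, and the word has the form
\begin{equation}\label{eq:shape}
p_1\cdots p_m\,q_n\cdots q_1,\qquad p_1\prec\dots\prec p_m,\qquad q_1\prec\dots\prec q_n,
\end{equation}
with rising blocks $p_i$ and falling blocks $q_i$. In particular, for each $d$ its symbols of level at least $d$ form a factor.

The \emph{code} of the word is a sequence of labels $\lambda_0\lambda_1\cdots$. The label $\lambda_d$ has a rising track, a falling track and one extra bit.
\begin{itemize}
\item If a rising block $p$ has $\lev(p)\le d<\tp(p)$, the rising track holds $\dig_d(p)$. It also holds the first and last colours of $p$ if $d=\lev(p)$, and an end mark if $d=\tp(p)-1$. If there is no such block, the track is empty.
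\item The falling track describes the falling blocks in the same way.
\item The bit is set if the word has a symbol of level greater than $d$.
\end{itemize}
The label with empty tracks and unset bit is the blank. A code is a finite word of non-blank labels followed by blanks, and it determines the irreducible word.

\begin{lemma}\label{lem:code}
For each $f\in F$, the codes of the irreducible words $w$ with $\mu(w)=f$ form a regular language, when trailing blanks are removed.
\end{lemma}

\noindent{\bf Proof.} A sequence is a code exactly when three conditions hold. First, each track describes a sequence of blocks with disjoint ranges of levels, nonzero last digits, and correct first and last colours. Second, the bits are correct. Third, if there is a falling block then there is a rising one, $p_m\not\prec q_n$, and $p_mq_n$ is not a block. A finite automaton checks all three.

The value $\mu(p)$ of a block is the product, in the order of the colours $c$, of the powers $\mu(c)^{n_c}$, where $\langle p\rangle=(n_c)_c$. An automaton computes it from the digits by storing $\mu(c)^{2^i}$ and $\mu(c)^{n_c\bmod2^i}$, for each $c$, after reading $i$ digits. It remains to store the products of the completed blocks on each track. $\Box$

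\subsection{The multiplier}

Let $z$ be the product of $x$ and $y$ in $M_\beta$. We compute it in stages, starting from $w_0=xy$. The maximal blocks of level $d$ in $w_d$ are said to be \emph{formed} at stage $d$. Stage $d$ contracts those that are reducible, giving $w_{d+1}$. The others are \emph{kept}.

A kept block $p$ remains a maximal block, because only symbols of higher level are created afterwards. It never becomes reducible: it is first, or last, or has a neighbour $q\prec p$, and such a $q$ was itself kept at an earlier stage. So $w_d$ has no reducible block of level less than $d$. By Lemma~\ref{lem:conf}, $w_d=z$ for large $d$, and the maximal blocks of $z$ are the kept blocks.

By (\ref{eq:shape}), the kept blocks with top at most $d$ make up a prefix and a suffix of $z$. They are already present in $w_d$. Contraction replaces nonempty factors by nonempty factors, so they also make up a prefix and a suffix of $w_d$. Call the rest of $w_d$ the \emph{window}.

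\begin{lemma}\label{lem:window}
A block formed at stage $d$ is contracted if and only if it is neither first nor last in the window. If it is kept, it is rising in $z$ if and only if it is first in the window.
\end{lemma}

\noindent{\bf Proof.} The maximal blocks inside the window have top greater than $d$, and those outside have top at most $d$. This gives the first statement. It also shows that a block which is first in the window is rising. Any other block formed at stage $d$ has a left neighbour with top greater than $d$. That neighbour can only be extended, or replaced by a block with a higher top. So such a block, if kept, is falling. $\Box$

\medskip
The \emph{multiplier} is a deterministic machine. At stage $d$ it reads label $d$ of the codes of $x$ and $y$, which gives it four input tracks. It writes label $d$ of the code of $z$, and only then reads $\chi_d$.

Its state before stage $d$ is a list that describes the window from left to right. The list has two kinds of items.
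\begin{itemize}
\item A \emph{placeholder} stands for the factor of $x$ made of its symbols of level at least $d$, and another for that of $y$. These factors are still untouched. For $d>0$, a placeholder is present only if its factor is nonempty. The initial list consists of the two placeholders.
\item A \emph{record} belongs to a block $p$ formed before stage $d$. Either $p$ was contracted and $\tp(p)\ge d$, and the record stands for $[p]$; or $p$ was kept and $\tp(p)>d$, and the record stands for $p$.
\end{itemize}
Every formed block $p$ is a concatenation of \emph{pieces}. A piece is either a maximal block of $x$ or $y$, called an input piece, or a single symbol created by an earlier contraction. The record of $p$ stores:
\begin{itemize}
\item its status, which is contracted, rising or falling;
\item the input tracks that it \emph{owns}, namely those carrying an input piece $u$ of $p$ with $u^{(d)}\ne0$;
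\item a \emph{carry} $c\in\Nat^B$ such that
\begin{equation}\label{eq:carry}
p^{(d)}=c+\sum_u u^{(d)},
\end{equation}
where $u$ ranges over the input pieces of $p$;
\item if $p$ was contracted, its running name $i_d$ and the state of the automaton from Lemma~\ref{lem:code} that computes $\mu(p)$.
\end{itemize}
A record is \emph{ripe} if it has carry zero and owns no track. By (\ref{eq:carry}) this means $\tp(p)=d$. So a ripe record stands for a symbol $[p]$ of level $d$, and it determines the colour of that symbol.

Stage $d$ runs as follows.
\begin{enumerate}
\item Replace the placeholder of $x$ by three items in this order: the rising block of $x$ of level $d$, if there is one; a placeholder, if the bit of $x$ is set; and the falling block of $x$ of level $d$, if there is one. Do the same for $y$.
\item These input blocks and the ripe records are the pieces of level $d$, and their first and last colours are known. Join adjacent pieces whenever the last colour on the left is at most the first colour on the right. The resulting groups are the blocks formed at stage $d$.
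\item Replace each group by a new record. It owns the tracks of its input pieces, its carry is the vector of multiplicities of its other pieces, and its running name is $0$. Its status is given by Lemma~\ref{lem:window}.
\item In every record, add to the carry the digits on the owned tracks. The remainder modulo $2$ is $\dig_d(p)$, and the quotient is the new carry. Release the tracks that show an end mark, and advance the automaton for $\mu(p)$.
\item Write the digits of the kept records on the output tracks given by their status. For a new kept record, also write its first and last colours. If a kept record now has carry zero and owns no track, write an end mark and delete the record. Set the output bit if a placeholder or a contracted record remains.
\item Read $\chi_d$ and update the running names of the contracted records.
\end{enumerate}
Step 4 preserves (\ref{eq:carry}), since $u^{(d)}=2u^{(d+1)}+\dig_d(u)$. The bit in step 5 is correct, since $z$ has a symbol of level greater than $d$ exactly when $w_{d+1}$ has one. By induction, the lists are as described and the output is the code of $z$. Note that $\chi_d$ is used only in step 6, and changes only names.

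\subsection{Bounding the state}

For a list, let $r$ be the number of records and $\kappa$ the sum of the maximum norms of their carries. Its \emph{weight} is $W=2r+\kappa$. Let $n$ be the number of ripe records. A \emph{descent} is a pair of adjacent ripe records in which the left colour is strictly greater than the right one. Let $\Delta$ be the number of descents. When several multiplications run along the same branch, we sum each quantity over all their lists.

\begin{lemma}\label{lem:weight}
Let $0<\delta\le1$, and run $k$ multiplications along one branch. Suppose that $\Delta\le(1-\delta)n$ before each of the stages $0,\dots,d$. Then $W\le122k/\delta$ after stage $d$.
\end{lemma}

\noindent{\bf Proof.} Consider one stage, and use primes for the values after it. Let $s=r-n$, and let $j$ be the number of joins made in step 2.

A record that is not ripe has a nonzero carry or owns a track. Hence $s\le\kappa+4k$. The ripe records are separated by the $s$ other records and by at most two placeholders per list. So they form at most $s+3k$ stretches, and there are at least $n-s-3k$ adjacent pairs of them. Each such pair is joined unless it is a descent. Therefore
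\[
\delta n\le n-\Delta\le j+s+3k\le j+\kappa+7k,
\]
and so
\begin{equation}\label{eq:w1}
\delta W\le2\delta n+2s+\kappa\le2j+5\kappa+22k\le10(j+\kappa/2)+22k.
\end{equation}

There are at most $n+4k$ pieces, so $r'\le r+4k-j$. The new carries of the $s$ old records have total norm at most $(\kappa+4k)/2$. A new record with $m$ pieces ends the stage with a carry of norm at most $\lfloor m/2\rfloor\le m-1$, and the numbers $m-1$ add up to $j$. Thus $\kappa'\le\kappa/2+2k+j$. Together with (\ref{eq:w1}) this gives
\[
W'\le W-(j+\kappa/2)+10k\le(1-\delta/10)\,W+12.2\,k.
\]
Initially $W=0$, and this inequality preserves the bound $W\le122k/\delta$. $\Box$

\medskip
A strictly decreasing sequence of colours has length at most $|B|$. So the ripe records split into at least $n/|B|$ maximal strictly decreasing runs, and always $\Delta\le(1-1/|B|)n$. By Lemma~\ref{lem:weight} with $k=1$, the weight of a list never exceeds $122|B|$, on any branch. There are finitely many lists of at most this weight. Hence \emph{the multiplier is a finite automaton}, and it can be constructed from $h$ and $K$.

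\subsection{Proof of Theorem~\ref{th:main}}

\paragraph{The monoid.}
Let $M$ consist of the labellings $t$ of $\Gamma^\ast$ with two properties. Along every branch $\beta=\chi_0\chi_1\cdots$, the sequence $t(\epsilon)\,t(\chi_0)\,t(\chi_0\chi_1)\cdots$ is the code of a word $t_\beta\in M_\beta$. Moreover, $\mu(t_\beta)$ is the same for all $\beta$. We call this value $\mu(t)$. By K\"onig's lemma the non-blank nodes of $t$ form a finite tree. Each set $\mu^{-1}(f)$ is regular, since a tree automaton can run a deterministic automaton for the language of Lemma~\ref{lem:code} down all branches. Hence $M$ is regular too.

To multiply $t$ by $t'$, run the multiplier down all branches. Its output at stage $d$ depends only on $\chi_0,\dots,\chi_{d-1}$ and on the input labels along the path to the node $\chi_0\cdots\chi_{d-1}$. So the outputs fit together into a labelling $tt'$, and $(tt')_\beta$ is the product of $t_\beta$ and $t'_\beta$ in $M_\beta$. It follows that $tt'\in M$, that $M$ is isomorphic to a submonoid of $\prod_\beta M_\beta$, and that $\mu$ is a morphism. The unit is the empty tree. The graph of the product is regular, because the multiplier is a finite deterministic automaton.

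The code of a letter $a\in A$ has a single non-blank label. Let $\iota(a)$ be the one-node tree with that label, and extend $\iota$ to a morphism. Then $\mu\iota=h$.

\paragraph{Choosing a branch.}
Given $K$ pairs $(t_i,t'_i)$, run their $K$ multiplications together, choosing the directions $\chi_0,\chi_1,\dots$ as we go. Before each stage we maintain two conditions.
\begin{enumerate}
\item[(a)] Two contracted records with the same running name, in the same list or in different lists, were created at the same stage and have produced the same digits.
\item[(b)] $\Delta\le n/2$.
\end{enumerate}
Both hold initially, when there are no records. Suppose they have held before stages $0,\dots,d$, and perform steps 1--5 of stage $d$. The weight is now at most $244K$, by Lemma~\ref{lem:weight} with $\delta=1/2$, applied to any continuation of the branch. So there are at most $122K\le N$ records.

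Choose a direction $\chi$ that is injective on the set of pairs (running name, current digit) of the contracted records. The direction $\bar\chi=N+1-\chi$ is injective on this set too. Either choice preserves (a), because the running name $0$ belongs exactly to the records created at stage $d$.

Which records are ripe for the next stage, and which are adjacent, does not depend on the choice. Consider two adjacent ripe records. If their new names are equal, then by (a) they come from equal blocks. They then have equal colours and do not form a descent. If their new names differ, they form a descent for exactly one of $\chi$ and $\bar\chi$. There are at most $n$ adjacent pairs, so one of the two choices gives (b). Take it as $\chi_d$.

Let $\beta$ be the resulting branch. Let $\mathcal C$ be the set of blocks contracted in the $K$ computations along $\beta$. If $p,q\in\mathcal C$ and $[p]=[q]$, their records become ripe at the same stage with the same name. By (a), $p=q$. So $p\mapsto[p]$ is injective on $\mathcal C$.

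\paragraph{Lifting.}
Define a morphism $\rho:S^\ast\to A^\ast$ on symbols $\sigma$, by induction on their level.
\begin{itemize}
\item If $\sigma\in A$, put $\rho(\sigma)=\sigma$.
\item If $\sigma=[p]$ with $p\in\mathcal C$, put $\rho(\sigma)=\rho(p)$. Here $p$ is unique and its symbols have lower level than $\sigma$. In particular $\sigma\notin A$.
\item Otherwise let $\rho(\sigma)$ be any word $w$ with $h(w)=\mu(\sigma)$.
\end{itemize}
By induction, $h\rho=\mu$. Contracting a block of $\mathcal C$ does not change the image under $\rho$. Hence $\rho((t_it_i')_\beta)=\rho((t_i)_\beta)\,\rho((t'_i)_\beta)$ for every $i$. The map $\pi(t)=\rho(t_\beta)$ has the three required properties.

\paragraph{Injectivity.}
Suppose that $\iota(u)=\iota(v)$ with $u\ne v$. Then $M$ contains a solution of $xay=xbz$ for some letters $a\ne b$, or of $x=xay$ for some letter $a$. At most four products are involved, so the solution lifts to $A^\ast$. This is impossible. $\Box$

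\section{Relative completeness and its limits}\label{sec:comp}

\subsection{Relative completeness}

Let $\gA$ be the monoid $A^\ast$ with its letters as constants and with a unary predicate for every regular language. Call a sentence \emph{equality-negative} if it is universal and, in negation normal form, all its equations are negated. The regular predicates may occur with either sign. An example is the statement that a given system of word equations with regular constraints has no solution. Let $\mathcal T$ consist of $\Mon$ and all equality-negative sentences true in $\gA$.

\begin{corollary}[model property for word equations]\label{cor:neg}
Every finite subset of $\mathcal T$ has a tree-automatic model. Moreover, from a system of word equations with regular constraints one can construct a tree-automatic monoid, extending $A^\ast$ with these constraints, in which the system is solvable if and only if it is solvable in $A^\ast$.
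\end{corollary}

\noindent{\bf Proof.} Consider finitely many equality-negative sentences. Let $h$ recognize all the languages that they mention, and let $K\ge4$ bound the number of occurrences of $\ast$ in each. Take $M$ from Theorem~\ref{th:main}, and interpret each of these languages $U$ by $\mu^{-1}(h(U))$. Then $\iota$ is an embedding of structures, so a sentence that fails in $\gA$ fails in $M$.

Conversely, suppose that an assignment in $M$ falsifies one of the sentences. Evaluating its terms takes at most $K$ products. Let $\pi$ be the map for these products, and apply it to the assignment. The value of each term is then replaced by its image under $\pi$. True equations stay true, and regular constraints keep their truth values. So the sentence fails in $\gA$. $\Box$

\medskip
Since the theory of $M$ is decidable, this implies the theorem of Makanin and Schulz, which was not used in the proof.

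\begin{theorem}[relative completeness]\label{th:rc}
A specification has a tree-automatic countermodel in each of the following cases.
\begin{enumerate}
\item It has a regular invariant.
\item Its predicates can be given first-order definitions, in the vocabulary of $\gA$, under which its rules and $\neg\Psi$ follow from $\mathcal T$.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof.} In the second case, define each $U_q$ by the language of words leading to the state $q$. The automaton clauses then belong to $\mathcal T$. By compactness, the translation of $\Phi\land\neg\Psi$ follows from a finite subset of $\mathcal T$. This subset has a tree-automatic model by Corollary~\ref{cor:neg}. Its expansion by the defined predicates is tree-automatic and satisfies $\Phi\land\neg\Psi$.

A regular invariant defines each predicate by a Boolean combination of regular constraints. Under these definitions the rules and $\neg\Psi$ become true equality-negative sentences. So the first case is an instance of the second. $\Box$

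\medskip
A specification is \emph{non-recursive} if its predicates can be ordered so that the premises of each rule use only predicates earlier than that of its conclusion. It is \emph{lossy} if it contains the rule
\[
P(\dots,x\ast a\ast y,\dots)\rightarrow P(\dots,x\ast y,\dots)
\]
for every predicate, argument position and letter. Neither condition restricts the equations or regular constraints in the premises.

\begin{corollary}\label{cor:dec}
TCM, run in parallel with a complete theorem prover, decides safety of lossy specifications and of non-recursive specifications.
\end{corollary}

\noindent{\bf Proof.} If the specification is unsafe, the prover derives $\Psi$ from $\Phi$, by Proposition~\ref{prop:adeq}. Suppose it is safe. In the lossy case, each predicate of the least interpretation is closed under taking subwords in every argument. By Higman's lemma \cite{H52}, its complement is the upward closure of finitely many tuples. So the least interpretation is a regular invariant.

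In the non-recursive case, unfolding the rules gives a positive existential definition of each predicate of the least interpretation. Under these definitions the rules are logically valid, and $\neg\Psi$ is a true equality-negative sentence. Theorem~\ref{th:rc} applies in both cases. $\Box$

\subsection{Finite and word-automatic models do not suffice}

\begin{proposition}\label{prop:weak}
There is a non-recursive specification with a regular invariant that has no word-automatic countermodel, and hence no finite one.
\end{proposition}

\noindent{\bf Proof.} Take the single rule $x\ast a\ast y=x\ast b\ast z\rightarrow R(e)$, and let $\Psi$ be $R(e)$. The empty predicate is a regular invariant. Two different words of $\{a,b\}^n$ have the forms $xay$ and $xbz$. So in a countermodel all $2^n$ words of length $n$ have different values. Lemma~\ref{lem:growth} excludes this for word-automatic models. $\Box$

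\medskip
Thus, when arbitrary word equations may be premises, a regular invariant does not guarantee the success of FCM. By Theorem~\ref{th:rc}, it does guarantee the success of TCM.

\subsection{Equations as conclusions}

Corollary~\ref{cor:neg} does not extend to all universal sentences true of words, or even to Horn sentences.

\begin{theorem}\label{th:limit}
The universal closures of the following formulae hold in $\{a,b\}^\ast$, but no tree-automatic monoid with constants $a,b$ satisfies all three.
\begin{gather}
x\ast a\ne e\label{ax:inf}\\
x\ast y\ast z=x\ast y'\ast z\;\rightarrow\;y=y'\label{ax:canc}\\
x\ast a\ast y=x'\ast a\ast y'\;\land\;x\ast b\ast z=x'\ast b\ast z'\;\rightarrow\;x=x'\label{ax:lcp}
\end{gather}
\end{theorem}

\noindent{\bf Proof.} The first two clearly hold in words. In the third, both $x$ and $x'$ are the longest common prefix of $xay$ and $xbz$.

We use the following \emph{locality} property of a partial function $f$ on trees with a regular graph. There is a constant $C$ such that, for any node $v$ and any fixed subtrees of the arguments at $v$, the subtree $f(\bar x)|_v$ takes at most $C$ values. To see this, take a deterministic bottom-up automaton for the graph. Consider two accepted tuples with the given argument subtrees at $v$, nonempty result subtrees at $v$, and the same state at $v$. Grafting the subtree of the second tuple into the first gives an accepted tuple with unchanged arguments. So the two result subtrees are equal. We may take $C$ to be the number of states plus one.

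Suppose that a tree-automatic monoid satisfies (\ref{ax:inf})--(\ref{ax:lcp}). The following partial functions are then definable:
\begin{itemize}
\item $f_1(x,y,z)=xyz$;
\item $f_2(x,w,z)$ is the $y$ with $xyz=w$;
\item $f_3(w,w')$ is the $x$ such that $w=xay$ and $w'=xbz$ for some $y,z$.
\end{itemize}
Let $C$ be a locality constant for all three. Put $n=C+1$, and choose $\ell$ with $2^\ell>nC$. Choose a depth at which the trees of all words of length at most $\ell$ are blank. The powers of $a$ are distinct, by (\ref{ax:inf}) and (\ref{ax:canc}). So there is a node $v$ of the chosen depth at which they have infinitely many different subtrees. For a word $w$, let $s(w)$ be the subtree at $v$ of the value of $w$.

Choose $m_1,\dots,m_n$ in turn so that the finite sets
\[
S_i=\{\,s(a^{m_1}c_1\cdots a^{m_{i-1}}c_{i-1}a^{m_i}c)\mid c_1,\dots,c_{i-1}\in\{a,b\}^\ell,\ |c|\le\ell\,\}
\]
are pairwise disjoint. This is possible by locality of $f_2$. Indeed, for fixed $u$ and $c$, each value of $s(ua^mc)$ is compatible with at most $C$ values of $s(a^m)$. So only finitely many values of $s(a^{m_i})$ must be avoided.

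Consider the words $w=a^{m_1}c_1\cdots a^{m_n}c_n$ with all $c_i\in\{a,b\}^\ell$. Call $w$ \emph{isolated at $i$} if every change of $c_i$ alone changes $s(w)$. Fix all $c_j$ with $j\ne i$. Since $s(c_i)$ is always empty, locality of $f_1$ leaves at most $C$ values for $s(w)$. Hence at most a fraction $C/2^\ell$ of the words are isolated at $i$. As $nC<2^\ell$, some $w$ is isolated at no $i$.

For each $i$, take $w_i\ne w$ that differs from $w$ only in $c_i$ and has $s(w_i)=s(w)$. The longest common prefix of $w$ and $w_i$ has value $f_3(w,w_i)$ or $f_3(w_i,w)$, and its subtree at $v$ lies in $S_i$. So $f_3$ takes $C+1$ different subtrees at $v$ on arguments whose subtrees at $v$ are both $s(w)$. This contradicts locality. $\Box$

\section{Regular model checking}\label{sec:rmc}

The gain from trees is not confined to rules with equations as premises. We recall the encoding of regular model checking from \cite{L10}. It starts from finite automata for the initial and the bad configurations and a length-preserving transducer, with disjoint sets of states. The constants are the letters, the states and $e$. The formula $\Phi_{\rm rmc}$ consists of associativity and the universal closures of the following.
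\begin{enumerate}
\item $T^{(3)}(q,e,q)$ for states $q$ of the automata, and $T^{(3)}(q,c,q')$ for their transitions.
\item $T^{(3)}(x,y,z)\land T^{(3)}(z,v,w)\rightarrow T^{(3)}(x,y\ast v,w)$.
\item $T^{(4)}(x,e,e,x)$, and $T^{(4)}(q,c,d,q')$ for transitions of the transducer.
\item $T^{(4)}(x,y,z,v)\land T^{(4)}(v,y',z',w)\rightarrow T^{(4)}(x,y\ast y',z\ast z',w)$.
\item $T^{(3)}(q_0,x,q)\rightarrow\Init(x)$ for the initial state $q_0$ and the final states $q$ of the first automaton, and likewise for $\Bad$ and the second.
\item $\Trans(x,y)\leftrightarrow\bigvee_qT^{(4)}(q_0,x,y,q)$ for the initial state $q_0$ and the final states $q$ of the transducer.
\item $\Init(x)\rightarrow R(x)$, and $R(x)\land\Trans(x,y)\rightarrow R(y)$.
\end{enumerate}
A countermodel is a model of $\Phi_{\rm rmc}\land\neg\exists x\,(R(x)\land\Bad(x))$.

\begin{theorem}\label{th:rmc}
There is a length-preserving instance of regular model checking for which this encoding has a tree-automatic countermodel but no word-automatic one.
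\end{theorem}

\noindent{\bf Proof.} The system writes the same data into two stacks held in an array, and then reads them back and compares them. Its alphabet $\Sigma$ consists of the control letters $\mathsf W,\mathsf C,\mathsf E$, an empty cell $\circ$, and the data letters $a,b,a',b'$. The initial set is $\mathsf W{\circ}^\ast$ and the bad set is $\mathsf E\Sigma^\ast$. The transitions are
\[
\begin{array}{ll}
\mathsf W\,x\,{\circ}\,y\,{\circ}\,z\to\mathsf W\,x\,c\,y\,c'\,z,\qquad&\mathsf W\,x\to\mathsf C\,x,\\
\mathsf C\,x\,c\,y\,c'\,z\to\mathsf C\,x\,{\circ}\,y\,{\circ}\,z,&\mathsf C\,x\,c\,y\,d'\,z\to\mathsf E\,x\,c\,y\,d'\,z,
\end{array}
\]
where $c\ne d$ range over $\{a,b\}$, $x\in\{\circ,a,b,a',b'\}^\ast$, $y\in\{\circ,a',b'\}^\ast$ and $z\in{\circ}^\ast$. The transducer has a separate path from its initial state for each pattern and each choice of $c$, with loops that copy $x$, $y$ and $z$. Each of the two automata is a single edge followed by loops. Let $J_q$ be the set of letters on the loops at a state $q$.

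\emph{No word-automatic countermodel.} Let $u\in\{a,b\}^n$, and let $u'$ be its primed copy. The configuration $\mathsf Wuu'$ is reachable from $\mathsf W{\circ}^{2n}$. If $v\in\{a,b\}^n$ differs from $u$, a bad configuration is reachable from $\mathsf Wvu'$. In a model of $\Phi_{\rm rmc}$, the predicate $R$ holds of initial configurations and is preserved along transitions, and $\Bad$ holds of bad configurations. So a countermodel gives $u$ and $v$ different values. By Lemma~\ref{lem:growth} it is not word-automatic.

\emph{A tree-automatic countermodel.} By Corollary~\ref{cor:neg} there is a tree-automatic monoid $M$, with constants $a,b$, that satisfies
\begin{equation}\label{eq:noclash}
\forall s\,s'\,t\;\;sat\ne s'bt .
\end{equation}
As the domain take the monoid $(2^\Sigma,\cup)\times M\times M$, with projections $\gamma,\varphi,\varphi'$. Interpret $e$ by the unit and the states by any distinct elements. A letter $\sigma$ has $\gamma(\sigma)=\{\sigma\}$. Put $\varphi(c)=c$ and $\varphi'(c')=c$ for $c\in\{a,b\}$, and let all other $M$-components of letters be $1$.

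For $J\subseteq\Sigma$, let $\langle J\rangle$ be the submonoid of those $w$ such that $\gamma(w)\subseteq J$, $\varphi(w)=1$ if $a,b\notin J$, and $\varphi'(w)=1$ if $a',b'\notin J$. Suppose a loop-free path of the transducer runs through the states $p_0,\dots,p_k$, where $k\ge0$, with labels $(c_1,d_1),\dots,(c_k,d_k)$. Let $T^{(4)}(p_0,w,w',p_k)$ hold if
\[
w=z_0c_1z_1\cdots c_kz_k,\qquad w'=z_0d_1z_1\cdots d_kz_k
\]
for some $z_i\in\langle J_{p_i}\rangle$. Add all tuples $(x,e,e,x)$. Define $T^{(3)}$ in the same way from the paths of the two automata. Formulae 1--4 hold, since each $\langle J_q\rangle$ is a submonoid that contains $J_q$. Let $\Init$, $\Bad$ and $\Trans$ be the least relations satisfying formulae 5 and 6. Then $\Trans$ is given by the four patterns, with $x,y,z$ ranging over the corresponding submonoids.

Say that $w$ \emph{clashes} if $\varphi(w)=sct$ and $\varphi'(w)=s'dt$ for some $s,s',t\in M$ and some $c\ne d$ in $\{a,b\}$. Let $R(w)$ hold in two cases:
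\begin{itemize}
\item the control letters in $\gamma(w)$ are exactly $\{\mathsf W\}$, and $\varphi(w)=\varphi'(w)$;
\item the control letters in $\gamma(w)$ are exactly $\{\mathsf C\}$, and $w$ does not clash.
\end{itemize}
All these relations are first-order definable from the components, so the structure is tree-automatic.

Initial elements satisfy $R$, and bad elements do not. The first pattern multiplies both $\varphi(w)$ and $\varphi'(w)$ by $c$ on the right, so it preserves $R$. The pattern that changes $\mathsf W$ to $\mathsf C$ preserves $R$ by (\ref{eq:noclash}). For the pattern that erases $c$ and $c'$, a clash of the target with witness $t$ gives a clash of the source with witness $tc$. So it preserves $R$ too. The source of the last pattern always clashes, with $t=1$, and so never satisfies $R$. Hence formula 7 holds. $\Box$

\section{Related work}\label{sec:rel}

Verification by countermodels originates in the analysis of cryptographic protocols \cite{W99,S01,GL08}. Lisitsa proved FCM complete for lossy channel systems \cite{L10a}, and relatively complete with respect to regular model checking for words \cite{L10} and for trees \cite{L11}. We read the regular set in \cite[Theorem 2]{L10} as being closed under transitions, which its proof requires. Lisitsa and Nemytykh \cite{LN15} observed that programs which build two equal strings lie beyond FCM. The system in Theorem~\ref{th:rmc} is of that kind.

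Infinite models have been represented by term constraints \cite{CLP04}, by tree automata \cite{P09}, by formulae of linear arithmetic \cite{EPS24} and by saturated sets of equations \cite{JRS26}. The idea of searching for a model presented by automata is therefore not new. Our contribution is to prove that such models exist in the presence of associativity. Models definable in Presburger arithmetic are word-automatic, so Proposition~\ref{prop:weak} and Theorem~\ref{th:rmc} apply to them.

The growth bound for word-automatic monoids is from \cite{KNRS07}. Word-automatic semigroups, including the bicyclic monoid that we use in Section~\ref{sec:case}, are studied in \cite{CORT09}. Theorem~\ref{th:main} shows that no subexponential growth bound holds for finitely generated submonoids of tree-automatic monoids. We know of no earlier embedding of a free monoid of rank two in a tree-automatic monoid. Free monoids do embed in other decidable structures, such as monoids of real matrices, and such algebraic encodings have been used to verify equalities of strings \cite{SMK18}. An embedding alone, however, does not keep unsolvable equations unsolvable.

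Solvability of word equations is decidable by Makanin's theorem \cite{Mak77}, which Schulz extended to regular constraints \cite{Sch90}. The closest work to Section~\ref{sec:monoid} is Je\.z's recompression algorithm \cite{J16}. It follows Plandowski and Rytter \cite{PR98} in applying compression to word equations, and it is related to the locally consistent parsing of Mehlhorn, Sundar and Uhrig \cite{MSU97}. From this line of work we take three ideas: leaving the ends of a word uncompressed, expanding only the factors that cross a concatenation, and making choices that shorten the explicit part by a constant factor.

Recompression transforms a given equation nondeterministically. Here compression has to be an associative operation, fixed before the equation is known and carried out by a finite automaton. This is achieved by spreading the digits of a block over successive levels, and by letting directions in the tree compute the names. The decidability in Corollary~\ref{cor:dec} also follows from \cite{Sch90,H52}. What the corollary adds is that a generic model search achieves it. Word equations with length constraints have recently been reported undecidable \cite{LC26}, which rules out an analogue of Corollary~\ref{cor:neg} for them.

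\section{Conclusion}\label{sec:con}

We have shown that free monoids embed in tree-automatic monoids, and that these monoids refute all unsolvable systems of word equations with regular constraints. For verification, this gives a class of infinite countermodels with decidable model checking that is complete relative to regular invariants when word equations occur as premises. The class is strictly stronger than the word-automatic one, already for regular model checking. Theorem~\ref{th:limit} shows that it does not capture all universal reasoning about words.

The presentations that we construct are very large, and we make no claim of practical efficiency. Finding small ones is a natural next task. We also leave open whether cancellation alone can be added to Corollary~\ref{cor:neg}, and whether Theorem~\ref{th:main} extends from words to tree contexts.

\end{document}
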